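# One Noise Matches All I.I.D. Edge Noises for Certified Graph Classification, up to a Sharp Log-Log Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies graph classifiers against edge insertions and deletions. Its certificates are tight for a given noise, but they do not say which noise to use. We study this question for noises that pass every node pair independently through the same channel, such as edge flips, edge subsampling and Gaussian weights.

Suppose such a noise certifies $K$ edits whenever the base classifier errs with probability at most $\varepsilon\le 1/8$. We construct one noise, depending on $K$ and $\varepsilon$ but not on the task, that competes with all of them. After unrestricted retraining, it at most doubles the error probability on every graph. It loses a factor $(1+o(1))\ln\mu$ in certified size, where $\mu=\min\{K,\ln(1/\varepsilon)\}\to\infty$. On sufficiently large graphs this factor is optimal, including its leading constant, among all smoothing schemes whose certificate holds at every input, even correlated and input-dependent ones. If the base classifier is available only as a black box, the optimal factor is $\Theta(\log K)$. Neither edge flips nor subsampling achieves our guarantee, even when tuned to the task.

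## 1 Introduction

A few edge insertions or deletions can change the prediction of a graph neural network (GNN) [18]. Wang, Jia, Cao and Gong [1] defend against such attacks by flipping every node pair at random and returning the most likely prediction. They derive a certified perturbation size and show that it is tight for their noise.

Other noises have been proposed for the same purpose, including sparsity-aware flips [4], ablation [5] and hash-based graph division [7, 8]. They are usually compared by training a model for each and measuring certified accuracy on benchmarks. A theoretical comparison is harder. A noise determines both the certificate and the information left for the base classifier, and different tasks need different information.

We ask whether one noise can be almost as good as the best noise for every task, and at what price. Our competitors are all noises that apply the same channel independently to each node pair. We fix a target size $K$ and a level $\varepsilon\le1/8$, meaning that a prediction is certified when its label has probability at least $1-\varepsilon$.

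First, we construct such a noise. It flips each pair with a *random* probability and reports that probability to the base classifier. The log-odds of keeping a pair have a Pareto tail of index one. The price is a factor of about $\ln\min\{K,\ln(1/\varepsilon)\}$ in certified size, whatever the size of the graph and the number of labels.

Second, we prove that no scheme pays asymptotically less on large graphs. The main tool is a bound on how much information a scheme can reveal, given only that it has a certificate. The bound needs no independence, symmetry or finite-divergence assumption.

Our contributions are the following.

- We give an explicit noise that matches every i.i.d. edge noise after retraining, with at most twice the error and a factor $(1+o(1))\ln\min\{K,\ln(1/\varepsilon)\}$ in size (Theorem 1).
- We prove a matching lower bound on large graphs for arbitrary schemes certified at every input (Theorem 2).
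- We show that the price becomes $\Theta(\log K)$ when the base classifier is a black box (Theorems 3 and 4).
- We give a task on which no flip noise certifies a single edit at these levels. For $K\ge\ln(1/\varepsilon)$, we give another on which every subsampling scheme loses a factor $\Omega(\ln(1/\varepsilon))$ (Theorem 5).

The results are theoretical. The constants are not optimized, and the hard tasks are artificial and use node identities.

## 2 Background

### 2.1 Structural Perturbation

Following [1], we treat node features as constants and describe a graph by a structure vector $\mathbf s\in\{0,1\}^n$. It has one entry for each node pair that the attacker may edit. This covers both node and graph classification. An attack of size $k$ changes at most $k$ entries. The label set is finite.

### 2.2 Smoothing Schemes and Certificates

A *scheme* $M$ assigns to each $\mathbf s$ a distribution $M_{\mathbf s}$ on a standard Borel space. A *base classifier* $f$ maps a sample to a label, possibly at random. Its error at $\mathbf s$ for label $c$ is
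$$\operatorname{err}_{M,f}(\mathbf s,c)=\Pr_{Y\sim M_{\mathbf s}}(f(Y)\ne c).$$

We say that $M$ *certifies $k$ at level $\varepsilon$* if, for all $\|\mathbf s-\mathbf s'\|_0\le k$ and all measurable $\varphi$ with values in $[0,1]$,
$$\mathbb E_{M_{\mathbf s}}\varphi\le\varepsilon\quad\Longrightarrow\quad \mathbb E_{M_{\mathbf s'}}\varphi<\tfrac12. \tag{1}$$
A label with error at most $\varepsilon$ then remains the smoothed prediction under every attack of size $k$. This is the Neyman–Pearson certificate of [1, 2] with $\underline{p_A}=1-\varepsilon$ and $\overline{p_B}=\varepsilon$.

A *task* is a set of labeled inputs. A scheme *solves* it at level $\varepsilon$ if some base classifier has error at most $\varepsilon$ on each of them.

A *channel* $V=(V_0,V_1)$ is a pair of distributions, with densities $v_0,v_1$ relative to a common measure. Applying it independently to all entries gives an *i.i.d. edge noise*, also denoted $V$. Let $\mathcal V(K,\varepsilon)$ be the set of channels that certify $K$ at level $\varepsilon$. This set is the same for all $n\ge K$.

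Throughout, $K\ge1$ is an integer, $0<\varepsilon\le1/8$, and
$$L=\ln(1/\varepsilon),\qquad a=L/K,\qquad \mu=\min\{K,L\}.$$

## 3 Certified Robustness with One Noise

### 3.1 Randomized Smoothing with Heavy-Tailed Noise

A *mixture of flips* is a channel specified by a random strength $\Lambda\in[0,\infty]$. It draws $\Lambda$, flips the input bit with probability $1/(1+e^\Lambda)$, and outputs both $\Lambda$ and the resulting bit. The base classifier therefore receives a weighted graph. A constant strength gives the noise of [1], and $\Lambda\in\{0,\infty\}$ gives subsampling.

Fix $\gamma\in(0,1]$ and a constant $C=C(\gamma)$ chosen in Section 7.4. With $\xi$ uniform on $(0,1)$, our noise $U$ has strength
$$\Lambda=\begin{cases}\infty,&\xi\le C/K,\\[2pt] \max\Big\{C(\sqrt a+a),\ \dfrac{(1+\gamma/2)\,a}{\xi}\Big\},&\text{otherwise.}\end{cases} \tag{2}$$

### 3.2 Theoretical Certification

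#### 3.2.1 Overview

We measure a channel by how much it reveals about a bit, as a function of the prior log-odds $x$ of that bit. The certificate forces this quantity to be at most about $a/|x|$ over the relevant range. The Pareto tail in (2) meets that bound for all $x$ at once. Its cost is the harmonic integral $\int dx/x$ from $\max\{1,a\}$ to $L$, which equals $\ln\mu$. For tightness, we show that every universal scheme must pay separately for each scale of $x$.

#### 3.2.2 Comparing channels

Let $b$ be a bit with $\Pr(b=1)=t=1/(1+e^x)$, and let $Y\sim V_b$. The *profile* of $V$ is
$$\Phi_V(x)=\frac{\operatorname{Var}(\mathbb E[b\mid Y])}{\operatorname{Var}(b)}
=t(1-t)\!\int\!\frac{(v_1-v_0)^2}{tv_1+(1-t)v_0}
=1-\int\!\frac{v_0v_1}{tv_1+(1-t)v_0}. \tag{3}$$
For a mixture of flips, substitution gives
$$\Phi(x)=\mathbb E\,\frac{\cosh\Lambda-1}{\cosh\Lambda+\cosh x}, \tag{4}$$
where the fraction equals $1$ at $\Lambda=\infty$.

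The first lemma is an input-by-input form of the classical tensorization of the less-noisy order [11–13].

**Lemma 1.** *Suppose $\Phi_W\ge\Phi_V$ everywhere. For every base classifier $f$ for $V$, there is a base classifier $f'$ for $W$ such that*
$$\operatorname{err}_{W,f'}(\mathbf s,c)\le2\operatorname{err}_{V,f}(\mathbf s,c)\quad\text{for all }\mathbf s,c.$$
*If $f$ is invariant under a group of permutations of the entries, $f'$ can be chosen invariant too.*

*Proof.* See Section 7.1.

**Lemma 2.** *Let $V\in\mathcal V(K,\varepsilon)$ and $0<\kappa\le1/2$. Then $\Phi_V(x)\le1-e^{-2a}$ for all $x$, and*
$$\Phi_V(x)\le\frac1{1-\kappa}\Big(\frac a{|x|}+\frac1{\kappa K}\Big)\quad\text{for }|x|\ge2/\kappa.$$

*Proof.* See Section 7.2.

#### 3.2.3 Deriving the certified size

Put $\tau=L-\ln6$. Since $\varepsilon\le1/8$, we have $\tau\ge L/8$.

**Lemma 3.** *For a mixture of flips, let*
$$p=\Pr(\Lambda=\infty),\quad \nu_1=\mathbb E[\min\{\Lambda,\Lambda^2\};\Lambda<\infty],\quad \nu_2=\mathbb E[\Lambda^2;\Lambda<\infty].$$
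*It certifies $k$ at level $2\varepsilon$ if $k\nu_1<\tau$ and $kp+k\nu_2/(\tau-k\nu_1)^2<1/6$.*

*Proof.* See Section 7.3.

**Theorem 1 (Universal Noise).** *For every $\gamma\in(0,1]$ there are constants $C,C'$ such that, for all $K\ge1$, $\varepsilon\le1/8$ and $n$, the noise $U$ in (2) has the following properties.*

1. *It certifies $\big\lfloor K/((1+\gamma)\ln\mu+C')\big\rfloor$ at level $2\varepsilon$.*
2. *For every $V\in\mathcal V(K,\varepsilon)$ and every base classifier $f$ for $V$, some base classifier $f'$ for $U$ satisfies $\operatorname{err}_{U,f'}\le2\operatorname{err}_{V,f}$ at every input and label.*

*Proof.* See Section 7.4.

#### 3.2.4 Tightness

For a finite random variable $X$ and an observation $Y$, the *information density* is the random variable $\iota(X;Y)=\ln\big(\Pr(X\mid Y)/\Pr(X)\big)$.

Choose $w$ disjoint blocks of $2^m$ entries. For $X=(X_1,\dots,X_w)\in(\{0,1\}^m)^w$, let $\mathbf s(X)$ have one edge in each block $b$, at position $X_b$, and no other edges.

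**Lemma 4 (A Certificate Limits Information).** *Let $k,m\ge1$, and let $w$ be large enough in terms of $k$ and $m$. Let $M$ be any scheme that certifies $k$ at level $\varepsilon$. If $X$ is uniform and $Y\sim M_{\mathbf s(X)}$, then with probability at least $1/3$,*
$$\iota(X;Y)\le\frac wk\Big(L+200\big(\sqrt{mL}+m\big)\Big).$$

*Proof.* See Section 7.5.

No such bound holds in expectation, because a scheme that reveals its whole input with probability $1/4$, and nothing otherwise, certifies every size.

**Theorem 2 (Tightness among All Schemes).** *For every $\gamma\in(0,1]$ there is $\mu_0$ such that the following holds when $\mu\ge\mu_0$ and $n\ge n_0(K,\varepsilon,\gamma)$. Let $M$ be any scheme that certifies some $k\ge(1+\gamma)K/\ln\mu$ at level $\varepsilon$. Then there is a two-class task that some $V\in\mathcal V(K,\varepsilon)$ solves at level $\varepsilon$, but that $M$ does not solve even at level $\gamma/80$. The channel $V$ can be taken to be a sparsity-aware flip noise, with a deterministic base classifier.*

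*Proof.* See Section 7.6.

We make three remarks on these theorems.

- Every prediction that $(V,f)$ certifies at level $\varepsilon$ is also made by $(U,f')$ and is certified at the smaller size. The comparison of certified accuracy therefore holds for every test set.
- With $d$ Monte Carlo samples and confidence at least $1/2$, the Clopper–Pearson bound cannot establish a level below $1/(2d)$. At the levels it can establish, $\ln\mu\le\ln\ln(2d)$.
- Theorem 1 does not bound the complexity of $f'$. The next subsection addresses this.

### 3.3 Certification without Retraining

Let $U^+$ be the mixture of flips with
$$\Lambda=\begin{cases}\infty,&\xi\le160/K,\\ 160\big(\sqrt{a/\xi}+a/\xi\big),&\text{otherwise.}\end{cases} \tag{5}$$

**Theorem 3 (Exact Simulation).** *There is an absolute constant $c_0>0$ such that, for all $K\ge1$ and $\varepsilon\le1/8$, the noise $U^+$ certifies $\lfloor c_0K/\ln(2K)\rfloor$ at level $\varepsilon$. Every $V\in\mathcal V(K,\varepsilon)$ can be obtained from $U^+$ by a randomized map applied separately to each entry.*

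*Proof.* See Section 7.7.

A GNN trained for $V$ can thus be used with $U^+$ after adding one random edge-wise layer. Its label probabilities stay exactly the same.

A *converter* from $V$ to $M$ is a randomized algorithm that receives a sample from $M_{\mathbf s}$ and oracle access to a deterministic two-class base classifier $f$ for $V$. Whenever $\operatorname{err}_{V,f}(\mathbf s,c)\le\varepsilon$, it must output $c$ with probability at least $79/80$. For $\varepsilon\le1/80$, Theorem 3 gives a converter to $U^+$ that makes one query. Even very many queries do not improve its logarithmic factor.

**Theorem 4 (Tightness for Black Boxes).** *There is an absolute constant $C_0$ such that the following holds for $K\ge C_0$, $\varepsilon\le1/8$ and $n\ge n_0(K,\varepsilon)$. If a scheme $M$ certifies some $k\ge C_0K/\ln K$ at level $\varepsilon$, then some $V\in\mathcal V(K,\varepsilon)$ has no converter to $M$ that makes at most $e^{\sqrt n}$ queries.*

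*Proof.* See Section 7.8.

## 4 Comparison with Existing Noises

We compare $U$ with two families, each of which may be tuned after seeing the task.

- A *flip noise* adds edges with probability $p_+$ and deletes edges with probability $p_-$, independently [1, 4].
- A *subsampling scheme* draws a set $J$ of entries from an arbitrary distribution that does not depend on the input, and reveals $(J,\mathbf s_J)$. This includes ablation [5]. It also includes hash-based edge division [7, 8], where $J$ is a uniformly random part.

A scheme *attains* size $k$ on a task at a given level if it both solves the task and certifies $k$ at that level.

**Theorem 5 (Separations).** *Let $\varepsilon\le1/8$ and $n\ge n_0(K,\varepsilon)$. In each case below, there is a two-class task on which $U$ attains the size in Theorem 1 at level $2\varepsilon$, while:*

1. *no flip noise attains size $1$ at any level in $[\varepsilon,1/3]$;*
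2. *for $K\ge L$, no subsampling scheme attains size $\lceil10^6K/L\rceil$ at any level at most $1/3$.*

*Proof.* See Section 7.9.

For $K\ge L$, subsampling can therefore lose a factor of order $L$, whereas $U$ never loses more than order $\ln L$.

## 5 Related Work

### 5.1 Non-graph Data

Cohen et al. [2] give tight certificates for Gaussian noise. Lee et al. [3] treat discrete noise, and Levine and Feizi [5] treat ablation. Yang et al. [9] compare additive noises for norm-bounded attacks, measuring the cost of a noise by its magnitude. Hong et al. [10] optimize noise distributions numerically. Our criterion is instead the error attainable on each input of each task.

Our tools come from the comparison of channels. The less-noisy order is due to Körner and Marton [11]. For its tensorization, its $\chi^2$ description and domination by erasure channels, see [12, 13]. Domination by erasure channels suggests subsampling as a universal noise, and Theorem 5 shows what that choice costs. Exact simulation is governed by Blackwell's theorem [14]. Kairouz et al. [15] use it to identify a dominating mechanism in differential privacy. Under constraint (1), Theorem 2 shows that domination cannot be free.

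Lemma 5 below is the usual combination of random coding and soft covering from wiretap coding [16, 20]. The difference between Theorems 1 and 4 parallels the finding of Ishai et al. [17] that computational wiretap coding is governed by degradation rather than by the less-noisy order. The oracle in our proof of Theorem 4 resembles the approximate index function of Ben-David and Blais [19].

### 5.2 Graph Data

Wang et al. [1] analyze symmetric flips. Bojchevski et al. [4] allow different rates for insertion and deletion, and Scholten et al. [6] add noise only to a random set of nodes. GNNCert [7] and AGNNCert [8] obtain deterministic certificates by voting over subgraphs. These works certify particular families of schemes and compare their accuracy empirically. To our knowledge, the noise (2), the information bound for arbitrary certified schemes, and the resulting sharp factors are new.

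## 6 Conclusion and Future Work

For a given size and level, one heavy-tailed noise competes with every i.i.d. edge noise on every task. On large graphs, the optimal price is $(1+o(1))\ln\mu$ with unrestricted retraining and $\Theta(\log K)$ with black-box access.

Our lower bounds allow arbitrary schemes, but our upper bounds compete only with i.i.d. noises. It remains open how to extend the sharp factor to pair-dependent noises, and to certificates that use a runner-up bound smaller than $1-\underline{p_A}$. It also remains to be tested whether GNNs can be trained well on the dense weighted graphs that $U$ produces.

## 7 Proofs

For inputs $\mathbf s,\mathbf s'$, let $\mathcal L=\ln(dM_{\mathbf s'}/dM_{\mathbf s})$, which may be infinite. We use two standard facts.

**(F1)** If (1) holds, then $\Pr_{\mathbf s'}(\mathcal L\le L)>1/2$. This is because $\Pr_{\mathbf s}(\mathcal L>L)\le\varepsilon$.

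**(F2)** If $\Pr_{\mathbf s'}(\mathcal L>\tau)<1/6$, then (1) holds at level $2\varepsilon$. This is because $\mathbb E_{\mathbf s'}\varphi\le e^\tau\mathbb E_{\mathbf s}\varphi+\Pr_{\mathbf s'}(\mathcal L>\tau)$ and $2\varepsilon e^\tau=1/3$.

### 7.1 Proof of Lemma 1

Draw $(\mathbf s,c)$ from any distribution $\pi$, and let $T$ be the standard basis vector indexed by $c$. For an observation $O$, write $\operatorname{mmse}(O)=\mathbb E\|T-\mathbb E[T\mid O]\|^2$.

Replace $V$ by $W$ one entry at a time. At step $i$, condition on the outputs $O$ of all other entries. The $i$th output depends on $(T,\mathbf s)$ only through $s_i$, and $\mathbb E[T\mid s_i,O]$ is affine in $s_i$. Observing that output through $V$ therefore lowers the conditional squared error by
$$\Phi_V(x)\;\mathbb E\big[\|\mathbb E[T\mid s_i,O]-\mathbb E[T\mid O]\|^2\,\big|\,O\big],$$
where $\Pr(s_i=1\mid O)=1/(1+e^x)$. The reduction is zero if $O$ determines $s_i$. The reduction through $W$ is at least as large. Hence the full outputs satisfy $\operatorname{mmse}(Y_W)\le\operatorname{mmse}(Y_V)$.

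Let $p_c$ be the posterior label probabilities given $Y_W$. The Bayes error under $W$ is
$$\mathbb E[1-\max_cp_c]\le\mathbb E\Big[1-\sum_cp_c^2\Big]=\operatorname{mmse}(Y_W)\le\operatorname{mmse}(Y_V)\le2\,\mathbb E_\pi\operatorname{err}_{V,f}.$$
The last step estimates $T$ by the basis vector of $f(Y_V)$.

The vectors $(\operatorname{err}_{W,f'}(\mathbf s,c))_{\mathbf s,c}$ form a convex subset of a finite-dimensional space. This set is compact, by weak-$*$ compactness of randomized classifiers. If it missed the orthant $\{z\le2\operatorname{err}_{V,f}\}$, strict separation would give a distribution $\pi$ contradicting the last display. So the required $f'$ exists.

For invariance, precede $f'$ by a uniformly random element of the group. ∎

### 7.2 Proof of Lemma 2

For $0<\lambda<1$, put $B_\lambda=\int v_1^{1-\lambda}v_0^\lambda$. Apply (F1) to an attack that inserts $K$ edges. It gives $B_\lambda^K=\mathbb E_{\mathbf s'}e^{-\lambda\mathcal L}\ge\varepsilon^\lambda/2$. Consequently,
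$$1-B_\lambda\le\frac{\lambda L+\ln2}{K},\qquad B_{1/2}^2\ge(\varepsilon/4)^{1/K}\ge e^{-2a}. \tag{6}$$
By (3) and Cauchy–Schwarz, $1-\Phi_V\ge B_{1/2}^2$. This proves the first claim.

Exchanging $V_0$ and $V_1$ preserves $\mathcal V(K,\varepsilon)$ and reverses the sign of $x$. We may therefore assume $x\ge2/\kappa$. Define
$$A(u)=\int\frac{(v_1-v_0)^2}{v_1+v_0/u}=(1+u)\,\Phi_V(-\ln u),$$
which is nondecreasing in $u>0$.

Let $\omega=\sin(\pi\lambda)/\pi\le\lambda$. Apply the identity $r^\lambda=\omega\int_0^\infty u^{\lambda-1}\frac r{r+u}\,du$ at $r=v_0/v_1$ and at $r=1$. Together with (3), it gives
$$1-B_\lambda=\omega\int_0^\infty\frac{u^{\lambda-1}}{(1+u)^2}A(u)\,du.$$
The weight multiplying $A$ has total mass $1-\lambda$. Its mass on $(0,e^{-x})$ is at most $e^{-\lambda x}$. Hence
$$1-B_\lambda\ge(1-\lambda-e^{-\lambda x})A(e^{-x}).$$
Take $\lambda=\kappa/x\le\kappa^2/2$. Then $1-\lambda-e^{-\kappa}\ge\kappa(1-\kappa)$, and (6) yields
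$$\Phi_V(x)\le A(e^{-x})\le\frac1{1-\kappa}\Big(\frac ax+\frac1{\kappa K}\Big). \tag{7}$$
∎

### 7.3 Proof of Lemma 3

Under $\mathbf s'$, the variable $\mathcal L$ is a sum of at most $k$ independent terms, one for each changed entry. A term is infinite with probability $p$. Given a finite $\Lambda$, it equals $\pm\Lambda$ and has mean $\Lambda\tanh(\Lambda/2)\le\min\{\Lambda,\Lambda^2\}$.

Replace the infinite terms by zero. The resulting sum has mean at most $k\nu_1$ and variance at most $k\nu_2$. A union bound, Chebyshev's inequality and (F2) finish the proof. ∎

We record a consequence for later use. Let $\theta=10^{-4}$. Let $V_{q,\rho}$ be the mixture of flips with $\tanh(\Lambda/2)=\rho$ with probability $q$, and $\Lambda=0$ otherwise. If $\rho\le1/2$, then $\Lambda\le3\rho$, so $\nu_1,\nu_2\le9q\rho^2$. Lemma 3 with $k=K$ gives
$$\rho\le\tfrac12\ \text{ and }\ q\rho^2=\theta a\quad\Longrightarrow\quad V_{q,\rho}\in\mathcal V(K,\varepsilon). \tag{8}$$
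Indeed, $\tau-K\nu_1\ge L/16$ and $9\theta L/(L/16)^2<1/6$.

### 7.4 Proof of Theorem 1

Choose $\kappa\in(0,1/2]$ with $\big(\frac{1+\kappa}{1-\kappa}\big)^2\le1+\gamma/2$. Choose $x_1\ge2/\kappa$ with $4e^{-\kappa x_1}\le\kappa$. Set
$$C=\max\{2/\kappa^2,\,4e^{x_1/2}\},\qquad \ell_0=C(\sqrt a+a),\qquad a'=(1+\gamma/2)a.$$

**Accuracy.** By Lemma 1, it suffices to prove $\Phi_U\ge\Phi_V$. Both $\Phi_U$ and the bounds of Lemma 2 are even, so let $x\ge0$.

Suppose first that $x\le x_1+2a$. We have
$$\cosh\ell_0-1\ge(\cosh(C\sqrt a)-1)\cosh(Ca)\ge C^2ae^{Ca}/4.$$
Since $\Lambda\ge\ell_0$ always, (4) gives
$$\frac{\Phi_U(x)}{1-\Phi_U(x)}\ge\frac{\cosh\ell_0-1}{1+\cosh x}\ge\frac{C^2ae^{Ca}}{8e^{x_1+2a}}\ge2ae^{2a}\ge e^{2a}-1.$$
Thus $\Phi_U(x)\ge1-e^{-2a}\ge\Phi_V(x)$.

Now suppose that $x>x_1+2a$. Lemma 2 gives
$$\Phi_V(x)\le\frac{1+\kappa}{1-\kappa}\max\Big\{\frac ax,\frac1{\kappa^2K}\Big\}.$$
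The atom at infinity gives $\Phi_U\ge\min\{1,C/K\}$, which suffices when the second term is the maximum.

For the first term, the event $\Lambda\ge(1+\kappa)x$ has probability at least $a'/((1+\kappa)x)$. On this event, the fraction in (4) is at least $1-4e^{x-\Lambda}\ge1-\kappa$. Hence
$$\Phi_U(x)\ge\frac{1-\kappa}{1+\kappa}\cdot\frac{a'}x\ge\frac{1+\kappa}{1-\kappa}\cdot\frac ax.$$

**Certificate.** Let $R=(1+\gamma)\ln\mu+C'$ with $C'>C$, and let $k=\lfloor K/R\rfloor$. We may assume $K>C$, since otherwise $k=0$.

We have $\min\{\ell_0,\ell_0^2\}\le4C^2a$. Splitting the following integral at $\xi=a'$ gives
$$\nu_1\le4C^2a+\int_{C/K}^1\min\Big\{\frac{a'}\xi,\frac{a'^2}{\xi^2}\Big\}d\xi\le4C^2a+a'(\ln\mu+1).$$
Also $\nu_2\le\ell_0^2+a'^2K/C\le5C^2L^2/K$. Therefore
$$kp\le\frac CR,\qquad k\nu_2\le\frac{5C^2L^2}R,\qquad k\nu_1\le L\,\frac{(1+\gamma/2)\ln\mu+5C^2}{(1+\gamma)\ln\mu+C'}.$$

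Take $C'$ large in terms of $\gamma$. There are two cases.

- If $L\ge8\ln6/\gamma$, then $\tau\ge(1-\gamma/8)L$ and $k\nu_1\le(1-\gamma/4)L$.
- Otherwise $\mu$ is bounded in terms of $\gamma$, so $k\nu_1\le L/16$, while $\tau\ge L/8$.

In both cases $\tau-k\nu_1\ge\gamma L/16$. The expression in Lemma 3 is then at most $(C+1280C^2/\gamma^2)/C'$, which is below $1/6$ for large $C'$. ∎

### 7.5 Proof of Lemma 4

Fix conditional distributions $q_b(\cdot\mid x_{<b},y)$ of $X_b$ given $(X_{<b},Y)$, defined for all arguments. Put
$$\zeta_b(x,y)=\ln\big(2^mq_b(x_b\mid x_{<b},y)\big).$$
Writing $\zeta_b$ for $\zeta_b(X,Y)$, we have $\iota(X;Y)=\sum_b\zeta_b$.

**Step 1: any $k$ terms are often small.** Fix a set $I$ of $k$ blocks. Let $\mathbf s^-(x)$ be $\mathbf s(x)$ with the edges in those blocks deleted. It does not depend on $x_I$. Define
$$E_x=\Big\{y:\sum_{b\in I}\zeta_b(x,y)>L+3\Big\}.$$
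Fix $y$ and the coordinates of $x$ outside $I$. The average of $\exp\sum_{b\in I}\zeta_b(x,y)$ over $x_I$ is $\sum_{x_I}\prod_{b\in I}q_b=1$, as one sees by summing over the last index first. By Markov's inequality,
$$\mathbb E_X\,M_{\mathbf s^-(X)}(E_X)\le e^{-3}\varepsilon.$$
Thus $M_{\mathbf s^-(x)}(E_x)\le\varepsilon$ for all but an $e^{-3}$ fraction of $x$. For these $x$, the certificate gives $M_{\mathbf s(x)}(E_x)<1/2$. Therefore
$$\Pr\Big(\sum_{b\in I}\zeta_b>L+3\Big)\le\tfrac12+e^{-3}<0.55. \tag{9}$$

**Step 2: the terms have small squares.** We use the standard inequality
$$r\ln^2r\le(2+\max\{0,\ln r\})(r\ln r-r+1),\qquad r\ge0.$$
For $r\le1$, the right side minus the left side vanishes at $1$ and has derivative $-\ln^2r$. For $r\ge1$, the inequality reduces to $(r+1)\ln r\ge2(r-1)$.

Apply it to $r=2^mq_b\le2^m$ and average over the $2^m$ values of $x_b$. This shows that $D_b=\zeta_b^2-(2+m)\zeta_b$ has nonpositive mean given $(X_{<b},Y)$.

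Moreover, $\zeta_b\le m$ and $\mathbb Ee^{-\zeta_b}\le1$, so $\mathbb ED_b^2$ is bounded in terms of $m$ alone. Subtract the conditional means from the $D_b$ and apply Chebyshev's inequality to the resulting martingale. For large $w$, with probability at least $0.99$,
$$\frac kw\sum_b\zeta_b^2\le(2+m)z+1,\qquad\text{where } z=\frac kw\,\iota(X;Y). \tag{10}$$

**Step 3: sampling the blocks.** Let $I$ be a uniformly random set of $k$ blocks. Given $(X,Y)$, the sum $\sum_{b\in I}\zeta_b$ has mean $z$ and variance at most $\frac kw\sum_b\zeta_b^2$.

Suppose that (10) holds and $\Delta:=z-L>200(\sqrt{mL}+m)$. By Chebyshev's inequality, the sum is at most $L+3$ with conditional probability at most
$$\frac{(2+m)z+1}{(\Delta-3)^2}\le\frac{16m(L+\Delta)}{\Delta^2}<0.1.$$
Averaging (9) over $I$ now gives
$$\Pr\big(\Delta>200(\sqrt{mL}+m)\big)\le0.55/0.9+0.01<2/3.$$
∎

### 7.6 Proof of Theorem 2

We first turn a gap in information density into a two-class task.

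**Lemma 5.** *For all $\delta>0$ and $\varepsilon\le1/8$ there is $h>0$ with the following property. Let $(Z,\mathbf s)$ be a finite random pair. Let $\iota_M$ and $\iota_V$ be the information densities between $Z$ and the outputs of $M$ and $V$ on $\mathbf s$. Suppose that, for some $R\ge0$,*
$$\Pr(\iota_M\le R)\ge\delta,\qquad\Pr(\iota_V\le R+2h)\le1/h.$$
*Then some two-class task is solved by $V$ at level $\varepsilon$ with a deterministic base classifier, but is not solved by $M$ at level $\delta/5$.*

*Proof.* Draw a codebook of $S=\lceil e^{R+h}\rceil$ independent copies of $Z$. In class 0, draw a fresh $Z$. In class 1, take a uniform codeword. In both classes, draw $\mathbf s$ given $Z$.

Under $V$, let $f$ output 1 if some codeword has information density above $R+2h$ with the observation. Its average error on class 0 is at most $Se^{-R-2h}\le2e^{-h}$. Its average error on class 1 has expectation at most $1/h$ over the codebook.

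Under $M$, let $P$ be the output law of class 0. Let $p_z$ be the density of the output given $Z=z$, relative to $P$. Put $\tilde p_z=p_z\mathbf 1\{p_z\le e^R\}$ and $\bar p=\mathbb E_Z\tilde p_Z$. Then $\bar p\le1$ and $\int\bar p\,dP\ge\delta$.

The density of class 1 is at least the codebook average of $\tilde p_z$. At each point, this average has mean $\bar p$ and variance at most $e^R/S\le e^{-h}$. Define the overlap of the two output laws as the integral of the smaller density. Its expectation is at least $\delta-e^{-h/2}$.

The overlap is at most 1, so it is at least $\delta/2$ with probability at least $\delta/2-e^{-h/2}$. For large $h$, some codebook therefore has overlap at least $\delta/2$ and class-1 error under $V$ at most $h^{-1/2}$.

Fix this codebook and give the classes equal weight. Every classifier under $M$ has average error at least $\delta/4$. Let the task consist of the labeled inputs on which $f$ has error at most $\varepsilon$. The excluded weight is at most $(h^{-1/2}+2e^{-h})/\varepsilon$, which is below $\delta/20$ for large $h$. So $M$ cannot solve the task at level $\delta/5$. ∎

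We now prove the theorem. We may take $k=\lceil(1+\gamma)K/\ln\mu\rceil$. Let $\kappa=\gamma/100$, let $D$ be large in terms of $\kappa$, and let $\mu_0$ be large in terms of both. Put
$$m=\lfloor L/D\rfloor,\qquad i_0=\lceil DL/\mu\rceil,\qquad r_i=(1-4\kappa)\frac ai,\qquad r=\sum_{i=i_0}^mr_i.$$
The harmonic sum satisfies
$$\sum_{i=i_0}^m\frac1i\ge\ln\mu-\ln(2D^2)\ge(1-\kappa)\ln\mu.$$
Take $w$ large, independently of $M$, and $n\ge w2^m$. By Lemma 4, with probability at least $1/3$,
$$\iota(X;Y)\le(1+\kappa)\frac{wL}k\le(1-\gamma/3)\,wr. \tag{11}$$

**A scale at which $M$ reveals too little.** Let $Z_i\in\{0,1\}^w$ collect the $i$th bits of $X_1,\dots,X_w$. By the chain rule,
$$\iota(X;Y)=\sum_{i=1}^m\iota_i,\qquad \iota_i=\ln\big(2^w\Pr(Z_i\mid Z_{>i},Y)\big).$$
Since $\mathbb Ee^{-\iota_i}\le1$, with probability at least $1/4$ both (11) and all the bounds $\iota_i\ge-\sqrt w$ hold. On this event,
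$$\sum_{i=i_0}^mr_i\,\mathbf 1\{\iota_i\le wr_i\}\ge\frac{\gamma r}3-\frac m{\sqrt w}\ge\frac{\gamma r}4.$$
Taking expectations, some $i\in[i_0,m]$ has $\Pr(\iota_i\le wr_i)\ge\gamma/16$.

Fix a value of $Z_{>i}$ for which this also holds conditionally. In each block, the edge is now uniform in a known window of $2^i$ entries. The corresponding bit of $Z_i$ says which half of the window contains it.

**A competitor for this scale.** Put
$$\ell=(1+\kappa)\,i\ln2,\qquad q=(1-\kappa)a/\ell.$$
Since $i\ge D\max\{1,a\}$, we have $q\le1/2$. Let $V$ output 1 with probability $q$ on an edge and with probability $qe^{-\ell}$ on a non-edge.

An inserted edge contributes $\ell$ to $\mathcal L$ with probability $q$, and a nonpositive amount otherwise. A deleted edge contributes at most $-\ln(1-q)\le2q$. For an attack of size $K$, the variable $\mathcal L$ is therefore stochastically at most
$$\ell\cdot\operatorname{Bin}(K,q)+2qK.$$
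The first term has mean $(1-\kappa)L$ and variance at most $\ell L\le2L^2/D$. The second is at most $3L/D$. Since $L\ge D$ and $D$ is large, Chebyshev's inequality and (F2) give $V\in\mathcal V(K,\varepsilon)$.

**The competitor reveals enough.** Consider the event that $V$ reports exactly one 1 in a given window. By symmetry, it is independent of that block's bit of $Z_i$. It occurs with the 1 at the true edge with probability at least $q(1-2^{-\kappa i})$. It occurs with the 1 elsewhere with probability at most $2^iqe^{-\ell}=q2^{-\kappa i}$.

Given this event, the half containing the 1 is a copy of the bit with symmetric error at most $2^{-\kappa i}/(1-2^{-\kappa i})$. Since $i\ge D$, the mutual information per block is at least
$$(1-\kappa)\,q\ln2\ge(1-3\kappa)\frac ai>r_i.$$

Under $V$, the information density of $Z_i$ is a sum of $w$ i.i.d. terms whose mean is this mutual information. By the law of large numbers, Lemma 5 applies for large $w$, with $Z=Z_i$, $R=wr_i$ and $\delta=\gamma/16$. There are only finitely many choices of $i$, so the required $w$ does not depend on $M$. ∎

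### 7.7 Proof of Theorem 3

**Certificate.** Integrating (5) gives
$$p\le160/K,\qquad\nu_1=O\big(a\ln(2K)\big),\qquad\nu_2=O\big(a\ln(2K)+a^2K\big).$$
For $k\le c_0K/\ln(2K)$, we obtain $kp=O(c_0)$, $k\nu_1=O(c_0L)$ and $k\nu_2=O(c_0L^2)$. Lemma 3 applies when $c_0$ is small.

**Simulation.** Put $H_V(x)=\int(v_1-e^xv_0)_+$. Blackwell's theorem for two hypotheses [14] says that $V$ is a randomized function of a channel $W$ if and only if $H_V(x)\le H_W(x)$ for all $x\ge0$, and the same holds with the two inputs exchanged. By symmetry, it suffices to check one order.

For $x\ge4$, on the set $\{v_1>e^xv_0\}$ we have $(v_1-v_0)^2/(v_1+e^xv_0)\ge v_1/3$. By (7) with $\kappa=1/2$,
$$H_V(x)\le3A(e^{-x})\le6a/x+12/K.$$

For $0<x<4$, use the inequality $y^2-e^x\le\frac{e^x}{e^x-1}(y-1)^2$ at $y=\sqrt{v_1/v_0}$. With (6), it gives
$$H_V(x)\le2(1+1/x)(1-B_{1/2})\le10a/x.$$

Thus $H_V(x)\le\max\{20a/x,\,24/K\}$ for all $x>0$. Let $\ell_0=160(\sqrt a+a)$.

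Suppose $x>\ell_0/2$. Then $\Pr(\Lambda\ge2x)\ge\max\{80^2a/x^2,\,80a/x\}$, so
$$H_{U^+}(x)=\mathbb E\,\frac{(1-e^{x-\Lambda})_+}{1+e^{-\Lambda}}\ge\Pr(\Lambda\ge2x)\,\frac{\min\{x,1\}}4\ge\frac{20a}x.$$
The atom at infinity also gives $H_{U^+}(x)\ge\min\{1,160/K\}$. Hence $H_{U^+}(x)\ge H_V(x)$.

Suppose $0\le x\le\ell_0/2$. Since $\Lambda\ge\ell_0$,
$$1-H_{U^+}(x)\le\frac{1+e^{\ell_0/2}}{1+e^{\ell_0}}\le e^{-\ell_0/4}.$$
On the other hand, $H_V(x)\le\operatorname{TV}(V_0,V_1)\le\sqrt{1-B_{1/2}^2}$. By (6),
$$1-H_V(x)\ge1-\sqrt{1-e^{-2a}}\ge\frac{e^{-2a}}{1+\sqrt{2a}}\ge e^{-\ell_0/4}.$$
So $H_{U^+}(x)\ge H_V(x)$ in this case too. ∎

### 7.8 Proof of Theorem 4

We may take $k=\lceil C_0K/\ln K\rceil$. If $\mu\ge\sqrt K$, Theorem 2 with $\gamma=1$ rules out converters with any number of queries, provided $C_0$ is large.

Assume therefore that $L<\sqrt K$. Then $T=\lfloor\log_4(1/a)\rfloor\ge(\ln K)/4$. For $1\le j\le T$, put
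$$\rho_j=2^{-j},\qquad q_j=\theta a4^j.$$
By (8), $V_{q_j,\rho_j}\in\mathcal V(K,\varepsilon)$. Suppose that each of these channels has a converter making at most $Q=e^{\sqrt n}$ queries.

**Converters must find typical samples.** Use the inputs of Lemma 4 with $m=1$ and $w=\lfloor n/2\rfloor$. Encode $X$ by $\sigma\in\{\pm1\}^w$, where $\sigma_b=1$ if the first entry of block $b$ is the edge.

An output of $V_{q_j,\rho_j}$ determines a vector $z\in\{0,\pm1\}^w$ through the first entries of the blocks. We set $z_b=0$ if the strength is zero, and otherwise let $z_b$ be the reported bit written as a sign. Call the output *typical* for $\sigma$ if
$$\|z\|_0\le2q_jw\quad\text{and}\quad\langle z,\sigma\rangle\ge q_j\rho_jw/2.$$

Let $f_\sigma$ be the indicator of the typical outputs. For large $w$, it has error at most $\varepsilon$ at $\mathbf s(X)$ for label 1. The constant classifier 0 has no error for label 0. With the same sample and coins, the runs of the converter on these two oracles agree until a typical output is queried.

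Hence the run on the constant oracle queries a typical output with probability at least $1-2/80$. The queries in that run depend only on $Y$ and the coins. By Markov's inequality, with probability at least $19/20$ this succeeds for at least half of the indices $j$.

**Combining the scales.** For each $j$, choose either $z^j=0$ or a queried vector with $\|z^j\|_0\le2q_jw$. Put $g=\sum_j\rho_jz^j$. This produces a list of at most $(Q+1)^T$ vectors. Since the $\rho_j$ decrease geometrically, each of them satisfies
$$\|g\|_2^2\le4\sum_j\rho_j^2\|z^j\|_0\le8\theta aTw.$$

Let $E$ be the event that some listed $g$ has $\langle g,\sigma\rangle\ge\theta aTw/4$. We have shown that $\Pr(E)\ge19/20$. If $\sigma$ were independent of $Y$, Hoeffding's inequality would bound the probability of $E$ by $(Q+1)^Te^{-\theta aTw/256}$.

Lemma 4 gives $\iota(X;Y)\le401wL/k$ with probability at least $1/3$. Changing measure on this event,
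$$\frac13-\frac1{20}\le(Q+1)^T\exp\Big(\frac{401wL}k-\frac{\theta aTw}{256}\Big).$$
For large $C_0$, the exponent is at most $-\theta aTw/512$. Since $\ln(Q+1)=o(w)$, this is a contradiction for large $n$. ∎

### 7.9 Proof of Theorem 5

In each part we give a task that some channel in $\mathcal V(K,\varepsilon)$ solves at level $\varepsilon$. The claim about $U$ then follows from Theorem 1.

**Part 1.** Let class 0 be a single vector $\mathbf s_0$ with $\lfloor n/2\rfloor$ edges. Let class 1 consist of all vectors at distance $t=\lceil3KL\rceil$ from it.

Consider the channel that reveals each entry with probability $1/(3K)$ and otherwise reveals nothing. An attack of size $K$ moves its output by at most $1/3$ in total variation, so it lies in $\mathcal V(K,\varepsilon)$. Testing for a disagreement with $\mathbf s_0$ has error at most $(1-1/(3K))^t\le\varepsilon$.

Now take a flip noise that certifies one edit at a level of at least $\varepsilon$. After renaming its outputs, assume $p_++p_-\le1$. If both probabilities were at most $\varepsilon$, reading a single output would violate (1). By symmetry between edges and non-edges, assume $p_+>\varepsilon$. Then $\chi^2(V_1\|V_0)\le1/\varepsilon$.

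Choose $t$ disjoint groups of $g=\lfloor n/(3t)\rfloor$ non-edges of $\mathbf s_0$, and insert one uniformly random edge in each group. The resulting output law has $\chi^2$-divergence at most $(1+1/(\varepsilon g))^t-1$ from the output law of $\mathbf s_0$. This tends to zero as $n\to\infty$, uniformly in $p_\pm$. So every classifier has error above $1/3$ on some input of the task.

**Part 2.** Let $\rho=\sqrt{\theta a}$ and $k=\lceil100/\rho^2\rceil=\lceil10^6K/L\rceil$. By (8), $V_{1,\rho}\in\mathcal V(K,\varepsilon)$.

Draw $S=\lceil e^{\rho^2n/16}\rceil$ independent uniform codewords. Each pattern on a set $J$ with $|J|\le3n/k$ occurs among them $S2^{-|J|}\ge e^{\rho^2n/25}$ times in expectation. There are at most $3^n$ pairs of a set and a pattern. By Chernoff's bound, for large $n$ we can fix a codebook in which each such pattern occurs at least $0.99\,S2^{-|J|}$ times.

Let class 0 be a uniform vector and class 1 a uniform codeword, with equal weights. Under $V_{1,\rho}$, output 1 if the sample has inner product at least $\rho n/2$ with some codeword, in $\pm1$ notation. By Hoeffding's inequality, the average error tends to zero. Let the task consist of the labeled inputs on which this classifier has error at most $\varepsilon$. The excluded weight is $o(1)$.

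Suppose a subsampling scheme certifies $k$ at a level $\varepsilon'\le1/3$. Let $\varphi$ equal 1 when the revealed entries contradict $\mathbf s$, and $\varepsilon'$ otherwise. Applying (1) to an attack on a set $I$ of $k$ entries gives
$$\Pr(J\cap I=\emptyset)>\frac1{2(1-\varepsilon')}.$$
A uniformly random $I$ misses a fixed set of more than $3n/k$ entries with probability at most $e^{-3}<0.05$. Hence
$$\Pr(|J|\le3n/k)\ge\frac1{2(1-\varepsilon')}-0.05.$$
For each such $J$, the laws of $\mathbf s_J$ in the two classes have overlap at least $0.99$. Every classifier therefore has average error at least
$$0.495\Big(\frac1{2(1-\varepsilon')}-0.05\Big)\ge\varepsilon'+0.01.$$
Removing weight $o(1)$ leaves an input of the task with error above $\varepsilon'$. ∎

## References

[1] B. Wang, J. Jia, X. Cao, N. Z. Gong. Certified robustness of graph neural networks against adversarial structural perturbation. KDD, 2021. arXiv:2008.10715.

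[2] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[3] G.-H. Lee, Y. Yuan, S. Chang, T. Jaakkola. Tight certificates of adversarial robustness for randomly smoothed classifiers. NeurIPS, 2019.

[4] A. Bojchevski, J. Gasteiger, S. Günnemann. Efficient robustness certificates for discrete data: sparsity-aware randomized smoothing for graphs, images and more. ICML, 2020.

[5] A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. AAAI, 2020.

[6] Y. Scholten, J. Schuchardt, A. Bojchevski, S. Günnemann. Hierarchical randomized smoothing. NeurIPS, 2023.

[7] Z. Xia, H. Yang, B. Wang, J. Jia. GNNCert: deterministic certification of graph neural networks against adversarial perturbations. ICLR, 2024.

[8] J. Li, B. Wang. AGNNCert: defending graph neural networks against arbitrary perturbations with deterministic certification. arXiv:2502.00765, 2025.

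[9] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. ICML, 2020.

[10] H. Hong, B. Wang, Y. Hong. UniCR: universally approximated certified robustness via randomized smoothing. ECCV, 2022.

[11] J. Körner, K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.

[12] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

[13] A. Makur, Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 2018.

[14] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.

[15] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML, 2015.

[16] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.

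[17] Y. Ishai, A. Korb, P. Lou, A. Sahai. Beyond the Csiszár–Körner bound: best-possible wiretap coding via obfuscation. CRYPTO, 2022.

[18] D. Zügner, A. Akbarnejad, S. Günnemann. Adversarial attacks on neural networks for graph data. KDD, 2018.

[19] S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS, 2020.

[20] A. D. Wyner. The wire-tap channel. *Bell System Technical Journal*, 1975.
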